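# Limits of Tuple Sampling in SGD for $U$-statistics: Entropy Bounds and the Power of Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When the risk is an expectation over $K$-tuples, SGD on $T$ uniformly sampled tuples has an optimization error of order $1/T$ on smooth, strongly convex problems. We determine how far other sampling strategies can improve this rate. The budget $T$ counts evaluations of intermediate quantities that tuples may share, such as scores or distances, and the gradient has a prescribed, possibly trivial, pattern of degeneracy. For methods with nonnegative weights and steps that do not overshoot, the best excess risk in the worst case over all dimensions is $T^{-r_+ + o(1)}$, where $r_+$ is the value of a program over entropy functions. Our main result shows that this can be very far from optimal. For an absolute $c>0$ and all large $K$, we construct problem classes on which no such method beats $T^{-1-K^{-c}}$, whereas SGD with signed combinations of complete $U$-statistics attains $T^{-K^{c}}$ up to logarithms. The proof exhibits polymatroids that no entropy function approximates within a factor polynomially large in $K$. We also show that it is undecidable whether $r_+=3/2$, even when all shared quantities are pairwise.

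## 1 Introduction

Ranking and metric learning lead to risks that are expectations over tuples of observations. Their natural estimates are $U$-statistics, which have too many terms to be computed at scale. Papa, Clémençon and Bellet [17] compared two cheap gradient estimates for Stochastic Gradient Descent (SGD): the *complete* $U$-statistic of a small subsample, and the *incomplete* $U$-statistic formed from $B$ independently drawn tuples. The second has the better variance bound. After $t$ iterations it gives an optimization error of order $1/T$, where $T=Bt$. They closed by asking what nonuniform sampling of tuples could add.

Later work has studied other sampling plans [7], balanced designs [16], stratification in fixed dimension [11], and optimal unequal inclusion probabilities for pairs [8]. These papers charge one unit per tuple. Often, however, the expensive step is a score or a distance, which many tuples can share. Product-form estimators [12] exploit this in the simplest case. A sampling strategy should then overlap its tuples where this saves computation, and separate them where overlap creates variance.

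In this paper, we determine the exponent that such strategies can reach on smooth, strongly convex problems, in the worst case over the dimension. We allow arbitrary data-dependent nonnegative weights, provided that the steps do not overshoot. The exponent $r_+$ depends on which quantities are shared and on which Hoeffding components of the gradient vanish. It equals $1$ when each tuple is charged separately or when no degeneracy is assumed, so in those cases the rate of [17] cannot be improved by sampling. In general, it is the value of a program over entropy functions. Allowing negative weights achieves the value $r_\pm$ of the same program over all polymatroids.

Our main result is that these two exponents can be polynomially far apart:
$$r_+\le 1+K^{-c}\qquad\text{and}\qquad r_\pm\ge K^c .$$
For the degenerate problems that we construct, uniform tuple sampling is thus nearly the best sampling strategy, while signed combinations of *complete* $U$-statistics converge at an arbitrarily high polynomial rate. Using a theorem of Yashfe [19], we also prove that no algorithm decides whether the two exponents agree.

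The two programs are known in database theory, as the entropic and polymatroid size bounds for disjunctive rules [1, 2]. Abo Khamis, Ngo and Suciu [1] proved that the first bound is asymptotically tight, and separated the two by means of the Zhang–Yeung inequality [21]. Their separation amounts to a ratio of $34/33$ between the exponents. To our knowledge, no unbounded ratio was known. Amplifying a gap by a product is familiar from index coding [4], but polymatroids need not have tensor products [13]. We instead glue many copies of a four-element example along a sparse random network. The gluing borrows from amalgamation constructions [10, 15] and from the truncation argument of Balcan and Harvey [3].

Section 2 sets up the problem. Section 3 constructs the gradient estimators, and Section 4 gives matching bounds for sampling methods. Section 5 presents the separation and the undecidability result, and Section 6 concludes. Complete proofs are in the Appendix.

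## 2 Background and Problem Setup

We write $[K]=\{1,\dots,K\}$, $x_A=(x_k)_{k\in A}$, and $\mathbb I\{\cdot\}$ for indicators. Norms are Euclidean. Entropy, denoted by $\mathrm{Ent}$, is measured in bits.

### 2.1 $U$-statistics with Shared Computations: Definition and Examples

We observe $K$ independent i.i.d. samples $X^{(k)}_1,\dots,X^{(k)}_n$, $k\in[K]$. For $I=(i_1,\dots,i_K)\in[n]^K$, put $X_I=(X^{(1)}_{i_1},\dots,X^{(K)}_{i_K})$, and let $X$ be a generic tuple. The risk is $L(\theta)=\mathbb E[H(X;\theta)]$, for $\theta\in\mathbb R^q$.

Let $\mathcal E$ be a family of nonempty sets covering $[K]$, called *modules*. The loss and its gradient are assembled from intermediate quantities $a_e(x_e;\theta)$, $e\in\mathcal E$. We charge for these quantities and treat assembly as free. The maps $a_e$ are unrestricted, so $\mathcal E$ enters only through the cost.

**Definition 1.** *The cost of a set $J\subset[n]^K$ is $\max_{e\in\mathcal E}|\{I_e:I\in J\}|$. A design is a function $w:[n]^K\to\mathbb R$ with $\sum_I w(I)=1$, and its cost is that of its support. Its marginal on $S\subset[K]$ is $w_S(i)=\sum_{I:I_S=i}w(I)$.*

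**Unstructured kernels.** If $\mathcal E=\{[K]\}$, the cost is the number of tuples, as in [17].

**Multi-partite ranking.** If the expensive step is to score an observation, $\mathcal E$ consists of the singletons.

**Metric learning.** A triplet loss compares two distances from an anchor. If distances are the expensive step, $\mathcal E=\{\{1,2\},\{1,3\}\}$.

### 2.2 Gradient-based Minimization

Let $\mathcal S$ be a nonempty family of nonempty subsets of $[K]$, closed under taking supersets. We call $(\mathcal E,\mathcal S)$ an *architecture*. For $l\ge1$, the class $\mathcal P(\mathcal S,l)$ consists of the problems, in any dimension $q$, that satisfy the following normalized assumptions.

$\mathbf{A_1}$ The risk is $1$-strongly convex and $l$-smooth, and its minimizer satisfies $\|\theta^*\|\le1$.

$\mathbf{A_2}$ For every $\theta$, $\nabla H(X;\theta)$ has mean $\nabla L(\theta)$, and $\mathbb E\|\nabla H(X;\theta)-\nabla L(\theta)\|^2\le1$.

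$\mathbf{A_3}$ For every $\theta$ and every $A\notin\mathcal S$, $\mathbb E[\nabla H(X;\theta)\mid X_A]=\nabla L(\theta)$.

Assumption $\mathbf{A_3}$ is the usual notion of degeneracy. It is vacuous when $\mathcal S$ contains all nonempty sets, which is the situation of [17].

**Definition 2.** *A sampling method returns either a minimizer of $\sum_I w(I)H(X_I;\theta)$ for a nonnegative design $w$, or a convex combination of iterates*
$$\theta_0=0,\qquad \theta_{j+1}=\theta_j-\sum_I w_j(I)\nabla H(X_I;\theta_j),\qquad w_j\ge0,\quad \sum_I w_j(I)\le1 .$$
*All weights may be random and may depend arbitrarily on the problem and the data. The method has budget $T$ if the set of all tuples it uses has cost at most $T$.*

The weights $w_j$ include the step size. The bound on their sum says that the effective step is at most the inverse of the strong convexity constant. A longer step can give earlier tuples negative weight. Subject to this bound, the definition covers importance sampling, stratification, hard-example mining and coreset selection, with no charge for computing the weights.

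### 2.3 Entropy Functions and Polymatroids

A *polymatroid* on $[K]$ is a nondecreasing set function $h$ with $h(\emptyset)=0$ that is submodular: $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$. Let $\Gamma_K$ be the set of polymatroids. Let $\overline\Gamma{}^*_K\subset\Gamma_K$ be the closure of the set of *entropy functions* $A\mapsto\mathrm{Ent}(Y_A)$ of finitely valued random vectors $Y$. We use three known facts.

* The set $\overline\Gamma{}^*_K$ is a convex cone [20].
* Every entropy function $g$ of four variables satisfies the Zhang–Yeung inequality [21], whose expanded form is
$$g(1)+2g(3)+2g(4)+g(12)+4g(134)+g(234)\le 3g(13)+3g(14)+3g(34)+g(23)+g(24).\tag{1}$$
* No algorithm decides, given $K$ and an integer-valued set function on $[K]$, whether it belongs to $\overline\Gamma{}^*_K$ [19, Theorem 1].

The two exponents of an architecture are
$$r_+=\max_{\substack{h\in\overline\Gamma{}^*_K\\ h(e)\le1\ \forall e\in\mathcal E}}\ \min_{S\in\mathcal S}h(S),\qquad\qquad r_\pm=\max_{\substack{h\in\Gamma_K\\ h(e)\le1\ \forall e\in\mathcal E}}\ \min_{S\in\mathcal S}h(S).\tag{2}$$
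Both feasible sets are compact. Taking all $Y_k$ equal to one random bit shows that $r_+\ge1$, and subadditivity gives $r_+\le r_\pm\le K$.

## 3 SGD Implementation based on Weighted $U$-Statistics

### 3.1 Estimation of the Gradient

A fixed design $w$ gives the unbiased estimator $\widehat g_w(\theta)=\sum_I w(I)\nabla H(X_I;\theta)$. Let $\sigma_S^2(\theta)$ be the variance of the Hoeffding component of $\nabla H(\cdot\,;\theta)$ indexed by $S$. These variances sum to at most $1$ by $\mathbf{A_2}$, and vanish outside $\mathcal S$ by $\mathbf{A_3}$. Components attached to distinct pairs $(S,I_S)$ are orthogonal, which gives the classical formula [5, 14]
$$\mathbb E\|\widehat g_w(\theta)-\nabla L(\theta)\|^2=\sum_{S\in\mathcal S}\sigma_S^2(\theta)\|w_S\|^2\ \le\ v(w):=\max_{S\in\mathcal S}\|w_S\|^2 .\tag{3}$$

From now on $n\ge T\ge2$. Asymptotic notation in $T$ refers to a fixed architecture and a fixed $l$.

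**Proposition 1.** *Every nonnegative design of cost at most $T$ has $v(w)\ge T^{-r_+}$. Some such design has $v(w)\le T^{-r_++o(1)}$.*

The upper bound uses the type-class construction of Chan and Yeung [6], which also underlies the tightness result of [1].

To go further, we subtract complete $U$-statistics from one another. For $m\in\mathbb N^K$, with $\mathbb N=\{0,1,\dots\}$, let $u_m$ be the uniform design on $\prod_k[2^{m_k}]$, and put $m(A)=\sum_{k\in A}m_k$. Given an integer-valued polymatroid $f$, set $P=\{m\in\mathbb N^K: m(A)\le f(A)\text{ for all }A\}$ and
$$w=\sum_{m\in\mathbb N^K}\kappa(m)\,u_m,\qquad \kappa(m)=\sum_{Z\subset[K]}(-1)^{|Z|}\,\mathbb I\{m+\mathbf 1_Z\in P\}.\tag{4}$$
This is Smolyak's combination formula [18], also used in multi-index Monte Carlo [9], with $P$ as the index set. Submodularity makes the small subsamples cancel in every marginal simultaneously.

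**Proposition 2.** *For a suitable $f$, formula (4) defines a design of cost at most $T$ with $v(w)\le T^{-r_\pm}(\log T)^{O(1)}$.*

### 3.2 A Performance Analysis

Given a design $w$ of cost at most $T/t$, run $t$ iterations $\theta_{j+1}=\theta_j-\widehat g_w(\theta_j)/l$ from $\theta_0=0$, each on a fresh block of observations. The total cost is at most $T$, and no intermediate quantity is needed at two values of $\theta$.

**Proposition 3.** *On every problem of $\mathcal P(\mathcal S,l)$,*
$$\mathbb E[L(\theta_t)-L(\theta^*)]\le\tfrac12\big(l\,e^{-t/l}+v(w)\big).$$

## 4 Generalization Bounds

Formula (3) concerns weights chosen before the data are seen. The next result shows that, in high dimension, looking at the data does not improve the exponent of a sampling method.

**Theorem 1.** *Fix an architecture and $l\ge1$, and let $n\ge T\ge2$.*

1. *There is a problem in $\mathcal P(\mathcal S,l)$, with quadratic loss and dimension depending on $n$, on which every sampling method with budget $T$ satisfies*
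$$\mathbb E[L(\widehat\theta)-L(\theta^*)]\ge \frac{T^{-r_+}}{8|\mathcal S|}.$$
2. *A sampling method with budget $T$ and weights fixed in advance has expected excess risk at most $T^{-r_++o(1)}$, uniformly over $\mathcal P(\mathcal S,l)$.*
3. *SGD with the signed design (4) and total cost at most $T$ has expected excess risk at most $T^{-r_\pm}(\log T)^{O(1)}$, uniformly over $\mathcal P(\mathcal S,l)$.*

This identifies exactly when sampling can improve on the rate $1/T$.

**Corollary 1.** *If some module belongs to $\mathcal S$, then $r_+=r_\pm=1$. Otherwise $r_+\ge|\mathcal E|/(|\mathcal E|-1)>1$.*

The first case includes unstructured kernels and the class with no degeneracy assumption. At the other extreme, if all modules are singletons, then $r_+=r_\pm=\min_{S\in\mathcal S}|S|$, and complete $U$-statistics attain this exponent.

## 5 Extremal Examples

We now state our main result.

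**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $K$, some architecture on $[K]$ satisfies*
$$r_+\le1+K^{-c}\qquad\text{and}\qquad r_\pm\ge K^c .$$
*For this architecture, every sampling method with budget $T$ has worst-case expected excess risk $\Omega(T^{-1-K^{-c}})$ over $\mathcal P(\mathcal S,l)$, whereas signed SGD attains $T^{-K^c}(\log T)^{O(1)}$.*

Since $r_\pm/r_+\le K$ always, polynomial growth of the ratio is the most that is possible. Taking an optimal polymatroid in (2) gives a statement that does not involve learning.

**Corollary 2.** *For every sufficiently large $K$, there is a polymatroid $h$ on $[K]$ such that $g\le h\le Dg$ with $g\in\overline\Gamma{}^*_K$ forces $D\ge K^c/2$.*

The construction rests on the following observation. Each side of (1) has eleven terms, counted with multiplicity. There is a polymatroid equal to $1$ on all the right-hand terms, to $6/7$ on five left-hand terms, and to $8/7$ on the other six. We feed the left-hand terms of one layer of copies into the right-hand terms of the next. Average entropy cannot increase from layer to layer. The polymatroid values, however, follow a multiplicative random walk with positive drift. The work lies in showing that the copies fit, with little loss, into one polymatroid.

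**Remark 1.** *Large modules are necessary for a large ratio. If all modules have at most $d$ elements, the function $A\mapsto|A|/d$ shows that $r_\pm\le d\,r_+$.*

Pairwise modules are nevertheless enough to make the exact sampling exponent inaccessible.

**Theorem 3.** *No algorithm decides whether $r_+=3/2$, given an architecture whose modules are pairs and for which $r_\pm=3/2$. Here $K$ is part of the input.*

By contrast, $r_\pm$ is the value of a finite linear program.

## 6 Conclusion and Perspectives

We have determined the worst-case exponent that nonnegative tuple sampling can reach, and shown that it can be polynomially smaller than the exponent reached with signed weights. The statements concern the number of intermediate evaluations rather than running time, and any improvement over $1/T$ in our bounds requires degeneracy. The constant $c$ in Theorem 2 is very small, so the construction is a limit of principle rather than a practical benchmark. We do not claim that $r_\pm$ is optimal among all algorithms. It would be interesting to find the best value of $c$ and the largest ratio $r_\pm/r_+$ for pairwise modules, and to decide whether $r_+$ can be computed to a prescribed accuracy.

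## Appendix - Technical Proofs

### Proof of Proposition 1

Let $I$ have law $w$. Since $\mathrm{Ent}(I_e)\le\log_2T$ for each module, the function $A\mapsto\mathrm{Ent}(I_A)/\log_2T$ is feasible for $r_+$. Hence some $S\in\mathcal S$ has $\mathrm{Ent}(I_S)\le r_+\log_2T$. By Jensen's inequality,
$$\|w_S\|^2=\mathbb E[w_S(I_S)]\ge2^{-\mathrm{Ent}(I_S)}\ge T^{-r_+}.$$

Conversely, fix $\varepsilon>0$. By (2) and continuity of entropy, there is a vector $Y$ on a finite product alphabet $\mathcal Y$, with rational probabilities, such that $\mathrm{Ent}(Y_e)\le1+\varepsilon$ on $\mathcal E$ and $\mathrm{Ent}(Y_S)\ge r_+-\varepsilon$ on $\mathcal S$. Let $b$ be the largest multiple of the common denominator with $b(1+\varepsilon)\le\log_2T$.

Let $w$ be uniform on the sequences in $\mathcal Y^b$ whose empirical distribution is the law of $Y$. Such a sequence is a $K$-tuple of words, and we use the words in position $k$ as indices for sample $k$. By permutation symmetry, $w_A$ is uniform on the type class of $Y_A$. The size of this class lies between $(b+1)^{-|\mathcal Y|}2^{b\,\mathrm{Ent}(Y_A)}$ and $2^{b\,\mathrm{Ent}(Y_A)}$. So the cost is at most $T$, at most $T$ indices are used in each sample, and
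$$v(w)\le T^{-(r_+-\varepsilon)/(1+\varepsilon)+o(1)}.$$
Since $\varepsilon$ is arbitrary, the result follows. $\square$

### Proof of Proposition 2

The linear program defining $r_\pm$ has a rational optimizer $h$. Take $f=bh$, where $b$ is the largest multiple of the common denominator with $(b+1)^K2^b\le T$. Then $2^b=\Omega(T/(\log T)^K)$.

The set $P$ is closed downwards, so $\kappa$ is supported in $P$. It has at most $(b+1)^K$ points, each with $m(e)\le b$ for every module. The cost of $w$ is therefore at most $T$.

Summing $\kappa$ over a coordinate telescopes. Together with the monotonicity of $f$, this gives
$$w_S=\sum_{m\in\mathbb N^S}\kappa_S(m)u_m,\qquad \kappa_S(m)=\sum_{Z\subset S}(-1)^{|Z|}\,\mathbb I\{m+\mathbf 1_Z\in P_S\},$$
where $P_S=\{m\in\mathbb N^S:m(A)\le f(A)\text{ for all }A\subset S\}$. The case $S=\emptyset$ shows that $w$ has total mass one.

Suppose that $\kappa_S(m)\ne0$, so that $m\in P_S$. For each $k\in S$, the terms $Z$ and $Z\cup\{k\}$ cannot all cancel. Thus for some $Z\subset S\setminus\{k\}$, the point $m+\mathbf 1_Z$ lies in $P_S$ and $m+\mathbf 1_{Z\cup\{k\}}$ does not. A violated constraint $A_k\subset S$ must contain $k$ and satisfy $f(A_k)-m(A_k)<K$.

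The function $A\mapsto f(A)-m(A)$ is nonnegative and submodular on subsets of $S$, hence subadditive. The sets $A_k$ have union $S$, so $m(S)\ge f(S)-K^2$. Since $\|u_m\|=2^{-m(S)/2}$, we get
$$\|w_S\|\le 2^K(b+1)^K\,2^{(K^2-f(S))/2}.$$
It remains to use $f(S)\ge br_\pm$ for $S\in\mathcal S$. $\square$

### Proof of Proposition 3

By $\mathbf{A_1}$, the map $\theta\mapsto\theta-\nabla L(\theta)/l$ is $(1-1/l)$-Lipschitz and fixes $\theta^*$. Each block is independent of the current iterate, so (3) gives
$$\mathbb E\|\theta_{j+1}-\theta^*\|^2\le(1-1/l)\,\mathbb E\|\theta_j-\theta^*\|^2+v(w)/l^2 .$$
Hence $\mathbb E\|\theta_t-\theta^*\|^2\le e^{-t/l}+v(w)/l$. By smoothness, the excess risk is at most $l/2$ times the squared distance. $\square$

### Proof of Theorem 1

For parts 2 and 3, apply Proposition 3 with $t=\lceil Kl\ln T\rceil$ and the designs of Propositions 1 and 2 for the budget $\lfloor T/t\rfloor$.

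For part 1, let every observation be uniform on the $2M$ signed coordinate vectors of $\mathbb R^M$, with $M=Kn^2$. Put
$$G(x)=\Big(1,\ \big(|\mathcal S|^{-1/2}\textstyle\bigotimes_{k\in S}x_k\big)_{S\in\mathcal S}\Big),\qquad H(x;\theta)=\tfrac12\|\theta-G(x)\|^2 .$$
Then $\theta^*=(1,0)$, the excess risk is $\frac12\|\theta-\theta^*\|^2$, and the gradient variance is $1$. A set $A\notin\mathcal S$ contains no member of $\mathcal S$, so every tensor has conditional mean zero given $X_A$. Thus $\mathbf{A_1}$–$\mathbf{A_3}$ hold.

On this problem the recursion of Definition 2 reads
$$\theta_{j+1}=\Big(1-\sum_Iw_j(I)\Big)\theta_j+\sum_Iw_j(I)G(X_I).$$
The output of either kind of sampling method is therefore $\widehat\theta=z\sum_Iw(I)G(X_I)$, for some $z\ge0$ and some nonnegative design $w$ of cost at most $T$.

With probability at least $1-Kn^2/(2M)=1/2$, the observations within each sample are pairwise orthogonal. On this event, for each $S$, the tensors attached to distinct subtuples $I_S$ are orthonormal. Put $\xi=T^{-r_+}/|\mathcal S|\le1$. By Proposition 1, simultaneously for all such $z$ and $w$,
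$$\|\widehat\theta-\theta^*\|^2=(1-z)^2+\frac{z^2}{|\mathcal S|}\sum_{S\in\mathcal S}\|w_S\|^2\ge(1-z)^2+z^2\xi\ge\frac{\xi}{1+\xi}\ge\frac\xi2 .$$
The expected excess risk is at least $\xi/8$. $\square$

### Proof of Corollary 1

The first assertion is immediate from (2). In the other case, no $S\in\mathcal S$ lies inside a module, and $|\mathcal E|\ge2$. Take one independent bit per module, and let $Y_k$ consist of the bits of the modules that do not contain $k$. Then $\mathrm{Ent}(Y_A)=|\{e:A\not\subset e\}|$. This is at most $|\mathcal E|-1$ on $\mathcal E$ and equals $|\mathcal E|$ on $\mathcal S$. $\square$

### Proof of Theorem 2

**Step 1: the four-element example.** List the sets on the left of (1), with multiplicity, as $S_1,\dots,S_{11}$, and those on the right as $e_1,\dots,e_{11}$. Define $\varphi$ on subsets of $[4]$ to be $0$ on $\emptyset$, $6/7$ on singletons, $1$ on the five pairs other than $\{1,2\}$, and $8/7$ on all other sets.

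This function is nondecreasing. For submodularity it suffices to check $\varphi(A\cup\{x\})+\varphi(A\cup\{y\})\ge\varphi(A)+\varphi(A\cup\{x,y\})$ for distinct $x,y\notin A$. For $|A|=0,1,2$, the left side is at least $12/7$, $14/7$, $16/7$, and the right side is at most $8/7$, $14/7$, $16/7$. So $\varphi$ is a polymatroid. Moreover,
$$\varphi(S_i)\,\frac{|A\cap S_i|}{|S_i|}\le\varphi(A)\qquad\text{for all }A\subset[4]\text{ and all }i,\tag{5}$$
the nontrivial cases being $4/7\le6/7$, $8/21\le6/7$ and $16/21\le1$.

Let $Z=\varphi(S_i)$ with $i$ uniform on $[11]$. Since $6^58^6=2\,038\,431\,744$ exceeds $7^{11}=1\,977\,326\,743$, we have $\mathbb E\ln Z>0$. Fix $\eta\in(0,1/7]$ such that
$$2\beta:=\mathbb E\ln Z-\ln(1+\eta)>0.$$
Let $p$ be a large integer, and put $s=\lceil4\cdot66^p/\eta\rceil$. All implied constants in this proof are absolute.

**Step 2: a sparse network.** The network has levels $1,\dots,p$ with $N$ nodes each, where $11^p$ divides $N$. The nodes of level $j$ are split into equal classes, labelled by the words in $[11]^{j-1}$. Each node has eleven lower ports, of types $e_1,\dots,e_{11}$, and eleven upper ports, of types $S_1,\dots,S_{11}$.

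For each word $\sigma$ of length at most $p-2$ and each $i\in[11]$, match the $i$-th upper ports of the nodes labelled $\sigma$ bijectively with all the lower ports of the nodes labelled $\sigma i$. Both sets have size $N/11^{|\sigma|}$. A matched pair is a *link* $a\to b$, and its *type* is the pair $(S,e)$ of its port types. Parallel links are allowed. A *source* of a subgraph is a node at which no link of that subgraph arrives.

**Lemma 1.** *For some $N=e^{O(p)}$, the matchings can be chosen so that every subgraph $(V,E)$ with $|V|\le2s$ satisfies*
$$|E|-|V|\le\tfrac\eta2\,\mathrm{src}(V,E),$$
*where $\mathrm{src}$ is the number of sources.*

*Proof.* Put $C=2+6/\eta$, and choose the matchings independently and uniformly. We first show that, with positive probability,
$$\text{every subgraph with }v\le2s\text{ nodes has at most }v+\frac{v}{Cp}\text{ links.}\tag{6}$$

If (6) fails, it fails for a connected subgraph. There is then a connected subgraph with $v\le 2s$ nodes and exactly $v+x$ links, where $x=\lfloor v/(Cp)\rfloor+1$. Note that $v\le Cpx$. We describe this subgraph by:

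* a root, in at most $pN$ ways;
* a spanning tree, given by the ports leading to the children of each node in breadth-first order, in at most $2^{22v}$ ways;
* $x+1$ further links, each given by two ports of the tree, in at most $(22v)^{2(x+1)}$ ways.

Expose the tree first, and then the further links one at a time. Each further link is present with conditional probability at most $1/(11^{-p}N-22v)$. Let $Q=2\cdot2^{22Cp}(44s)^2\,11^p=e^{O(p)}$. For $N\ge Q$, this conditional probability is at most $2\cdot11^p/N$. The total probability for a given $v$ is thus at most $pN(Q/N)^{x+1}\le pQ^2/N$. Any multiple $N$ of $11^p$ exceeding $2spQ^2$ therefore allows (6).

Now assume (6), and take a subgraph with at most $2s$ nodes and $y$ sources. Let $d^-(a)$ be the number of its links arriving at $a$, and put $m=\sum_a(d^-(a)-1)_+$. Then $|E|-|V|=m-y$. Call $a$ a *merge node* if $d^-(a)\ge2$. There are at most $m$ merge nodes, and at most $2m$ links arrive at them.

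Keep the sources and the merge nodes. From each link arriving at a merge node, also keep the unique downward path through nodes with $d^-=1$, until it meets a source or a merge node. The resulting subgraph has at most $y+m+2m(p-1)\le y+2pm$ nodes. Each of its nodes keeps all its arriving links, so its number of links minus its number of nodes is still $m-y$. By (6), $m-y\le(y+2m)/C$. Rearranging gives $m-y\le3y/(C-2)=\eta y/2$. $\square$

**Step 3: the ground set and the entropy bound.** Fix a network given by Lemma 1. For a node $a$ labelled $i_1\dots i_{j-1}$, put
$$\Omega_a=S_{i_1}\times\dots\times S_{i_{j-1}},\qquad \rho_a=\prod_{t=1}^{j-1}\frac{\varphi(S_{i_t})}{1+\eta}.$$
At level $1$, $\Omega_a$ is a singleton and $\rho_a=1$. Along a link $a\to b$ of type $(S,e)$, we have $\Omega_b=\Omega_a\times S$ and $\rho_b=\rho_a\varphi(S)/(1+\eta)$.

The ground set is
$$W=\{(a,\omega,x):\ a\text{ a node},\ \omega\in\Omega_a,\ x\in[4]\},\qquad |W|\le4\cdot3^p\,pN=e^{O(p)}.$$
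For every link $a\to b$ of type $(S,e)$, and all $\omega\in\Omega_a$, $x\in S$ and $y\in e$, declare $(b,(\omega,x),y)$ to be a *child* of $(a,\omega,x)$. For $A\subset[4]$, let $a[A]$ consist of the elements $(a,\omega,x)$ with $\omega\in\Omega_a$ and $x\in A$, together with all their descendants. Then $a[A]=\bigcup_{x\in A}a[\{x\}]$, and $b[e]\subset a[S]$ along every link of type $(S,e)$.

Let $\mathcal E$ consist of the sets $a[e_i]$ with $a$ at level $1$. The sets $e_i$ cover $[4]$, so every element above level $1$ has a parent, and $\mathcal E$ covers $W$.

Let $g$ be the entropy function of a vector $Y$ indexed by $W$. Inequality (1), applied to the four variables $Y_{a[\{x\}]}$, gives $\sum_ig(a[S_i])\le\sum_ig(a[e_i])$ at every node. Also $g(b[e])\le g(a[S])$ along every link. The links between consecutive levels pair off the ports, so chaining these inequalities gives
$$\sum_{b\text{ at level }p}\ \sum_{i=1}^{11}g(b[S_i])\ \le\sum_{a\text{ at level }1}\ \sum_{i=1}^{11}g(a[e_i]).\tag{7}$$
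Each side has $11N$ terms. By continuity, (7) also holds for limits of entropy functions.

**Step 4: a submodular function that is positive on small sets.** For $F\subset W$, write $F_{a,\omega}=\{x:(a,\omega,x)\in F\}$. Let $\nu(F)$ be the number of nodes that occur in elements of $F$. Define the *charge* of a node $a$, and the *rebate* of a link $\lambda:a\to b$ of type $(S,e)$, by
$$\chi(a)=\frac{\rho_a}{|\Omega_a|}\sum_{\omega\in\Omega_a}\varphi(F_{a,\omega}),\qquad \psi(\lambda)=\frac{\rho_b}{|\Omega_b|}\sum_{(\omega,x)\in\Omega_b}\mathbb I\{x\in F_{a,\omega},\ e\subset F_{b,(\omega,x)}\}.$$
Set
$$\delta(F)=\sum_a\chi(a)-\sum_\lambda\psi(\lambda).$$
Each charge is submodular in $F$. Each indicator says that $F$ contains a fixed set, and is therefore supermodular. Hence $\delta$ is submodular, with $\delta(\emptyset)=0$. From $\varphi(e)=1$ and from (5), respectively,
$$\psi(\lambda)\le\chi(b)\qquad\text{and}\qquad\psi(\lambda)\le\frac{\chi(a)}{1+\eta}.\tag{8}$$

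**Lemma 2.** *If $\nu(F)\le2s$, then $\delta(F)\ge\frac\eta4\max_a\chi(a)$ and $\delta(F)\ge\frac\eta4\,33^{-p}\,\nu(F)$.*

*Proof.* Let $\iota(a)$ be the largest rebate of a link arriving at $a$, with $\iota(a)=0$ at level $1$. Put $\mu(a)=\max\{\iota(a),\chi(a)/(1+\eta)\}$. Then
$$\chi(a)\ge\mu(a)+\eta\,\big(\mu(a)-\iota(a)\big).\tag{9}$$
Indeed, if $\mu(a)=\iota(a)$ this follows from (8), and otherwise $\chi(a)=(1+\eta)\mu(a)$.

For $\tau>0$, let $V_\tau=\{a:\mu(a)>\tau\}$ and $E_\tau=\{\lambda:\psi(\lambda)>\tau\}$. By (8) and the definition of $\mu$, both ends of each link of $E_\tau$ lie in $V_\tau$. Nodes of $V_\tau$ have positive charge, so $|V_\tau|\le2s$. The sources of this subgraph are the nodes with $\iota(a)\le\tau<\mu(a)$. Let $y_\tau$ be their number. Summing (9) and applying Lemma 1,
$$\delta(F)\ge\int_0^\infty\big(|V_\tau|-|E_\tau|+\eta y_\tau\big)\,d\tau\ge\frac\eta2\int_0^\infty y_\tau\,d\tau .$$

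Every node of $V_\tau$ can be reached from a source by an upward path, and a node reaches at most $11^p$ nodes. Thus $y_\tau\ge1$ whenever $V_\tau\ne\emptyset$, and $y_\tau\ge11^{-p}|V_\tau|$. As $\mu\ge\chi/2$, we obtain
$$\delta(F)\ge\frac\eta4\max_a\chi(a)\qquad\text{and}\qquad\delta(F)\ge\frac\eta4\,11^{-p}\sum_a\chi(a).$$
Finally, $\varphi(S_i)/(|S_i|(1+\eta))\ge\frac8{21}\cdot\frac78=\frac13$ for all $i$. Each node occurring in $F$ therefore has charge at least $3^{-p}$. $\square$

**Step 5: the polymatroid.** For $A\subset W$, define
$$h(A)=\min\Big\{2^p,\ \min\{\delta(F):\ F\supset A,\ \nu(F)\le2s\}\Big\},$$
where an empty minimum is $+\infty$. This function is nondecreasing, and $h(\emptyset)=0$ by Lemma 2.

To check submodularity, take two sets $A_1,A_2$. If $h$ equals $2^p$ on one of them, the inequality follows from monotonicity and $h\le2^p$. Otherwise, let $F_1,F_2$ attain the inner minima. Since $\delta(F_j)<2^p$, Lemma 2 gives $\nu(F_j)\le s$. Both $F_1\cup F_2$ and $F_1\cap F_2$ are thus allowed in the definition of $h$, and
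$$h(A_1\cup A_2)+h(A_1\cap A_2)\le\delta(F_1\cup F_2)+\delta(F_1\cap F_2)\le\delta(F_1)+\delta(F_2)=h(A_1)+h(A_2).$$
So $h$ is a polymatroid.

*Modules have value at most one.* Let $F=a[e_i]$ with $a$ at level $1$, so that $\nu(F)\le11^p\le2s$. Consider a node $b$ above level $1$ and $(\omega,x)\in\Omega_b$. The set $F_{b,(\omega,x)}$ is the union of the sets $e$ over the links $a'\to b$, of type $(S,e)$, for which $x\in F_{a',\omega}$. For each of these links, the indicator at $(\omega,x)$ in its rebate equals $1$. By subadditivity of $\varphi$, the charge of $b$ is at most the sum of the rebates arriving at $b$. The only charged node of level $1$ is $a$, so
$$h(F)\le\delta(F)\le\chi(a)=1 .$$

*Most top-level sets have large value.* Let $b$ be at level $p$. Every $F\supset b[S_i]$ has $\chi(b)\ge\rho_b\varphi(S_i)$, and $\rho_b\varphi(S_i)\le2^p$. Lemma 2 gives
$$h(b[S_i])\ge\tfrac\eta4\,\rho_b\,\varphi(S_i).$$
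For uniform $(b,i)$, the label of $b$ followed by $i$ is uniform on $[11]^p$. Hence $\rho_b\varphi(S_i)\ge\prod_{t=1}^p\big(Z_t/(1+\eta)\big)$, where the $Z_t$ are independent copies of $Z$. The variable $\ln Z$ has range less than $1$. By Hoeffding's inequality, the product is at least $e^{\beta p}$ with probability at least $1-e^{-2\beta^2p}$.

**Step 6: conclusion.** Let $\mathcal S=\{A\subset W:h(A)\ge\frac\eta4e^{\beta p}\}$. This family is nonempty, omits $\emptyset$, and is closed under supersets. It contains at least a fraction $1-e^{-2\beta^2p}$ of the sets on the left of (7). Step 5 and inequality (7) therefore give
$$r_\pm\ge\frac\eta4\,e^{\beta p},\qquad r_+\le\frac1{1-e^{-2\beta^2p}}.$$

Choose an absolute $C'$ with $|W|\le e^{C'p}$. Given a large $K$, take $p=\lfloor(\ln K)/C'\rfloor$. Pad $W$ to $K$ elements, making each new element a singleton module and letting $h$ ignore the new elements. Both bounds are preserved, and they imply the stated inequalities for a small enough $c>0$. The assertions on the excess risk follow from Theorem 1. $\square$

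### Proof of Theorem 3

We reduce from the problem of deciding whether an integer-valued set function $f$ on $[k]$ belongs to $\overline\Gamma{}^*_k$. We may assume that $f$ is a polymatroid, since this necessary condition can be checked.

Let $M=\max\{1,f([k])\}$. Introduce new elements $U=\{u_1,\dots,u_{3M}\}$, write $U_t=\{u_1,\dots,u_t\}$, and let
$$\mathcal E_0=\{B\subset U:|B|=2M\}\ \cup\ \{A\cup U_{2M-f(A)}:A\subset[k]\}.$$
Add an element $x_e$ for each $e\in\mathcal E_0$, and three elements $y_1,y_2,y_3$. The modules are the pairs $\{x_e,v\}$ with $v\in e$, and the three pairs among $y_1,y_2,y_3$. The family $\mathcal S$ consists of all supersets of
$$A\cup U_{3M-f(A)}\quad(A\subset[k]),\qquad\{x_e,y_1\}\quad(e\in\mathcal E_0),\qquad\{y_1,y_2,y_3\}.$$

For a set $B$, let $\bar B=B\cup\bigcup_{x_e\in B}e$, and put
$$h(B)=f(\bar B\cap[k])+|\bar B\cap U|+M\,|B\cap\{y_1,y_2,y_3\}| .$$
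This polymatroid equals $2M$ on every module and is at least $3M$ on $\mathcal S$, so $r_\pm\ge3/2$. For any polymatroid, twice the value of $\{y_1,y_2,y_3\}$ is at most the sum of the values of its three pairs. Hence $r_\pm=3/2$.

If $f\in\overline\Gamma{}^*_k$, then $h$ is a limit of entropy functions. Indeed, we may add one independent bit for each $u_i$ and $M$ independent bits for each $y_i$, and let $x_e$ carry the variables indexed by $e$. In this case $r_+=3/2$.

Conversely, suppose that $r_+=3/2$. There is then a limit $g$ of entropy functions with $g\le2M$ on the modules and $g\ge3M$ on $\mathcal S$. Submodularity gives
$$g(y_1)\le g(y_1y_2)+g(y_1y_3)-g(y_1y_2y_3)\le M,$$
so $g(x_e)\ge g(x_ey_1)-g(y_1)\ge2M$. Hence $g(\{x_e,v\})=g(x_e)=2M$ for all $v\in e$. It follows that $g(e)\le g(e\cup\{x_e\})=2M$ for every $e\in\mathcal E_0$.

Let $\bar g(t)$ be the average of $g$ over the $t$-element subsets of $U$. It is concave, with $\bar g(0)=0$, $\bar g(2M)\le2M$ and $\bar g(3M)\ge3M$. This forces $\bar g(t)=t$. In particular $g(U)=\sum_ig(u_i)$, so $g$ is additive on $U$. Its values on the $2M$-element subsets are at most $2M$ and have mean $2M$. They are thus all equal, and $g(u_i)=1$ for every $i$.

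For $A\subset[k]$, we have $U_{2M-f(A)}\subset U_{2M}\subset U_{3M-f(A)}$. Writing $g(A\mid B)=g(A\cup B)-g(B)$, submodularity yields
$$f(A)\le g(A\mid U_{3M-f(A)})\le g(A\mid U_{2M})\le g(A\mid U_{2M-f(A)})\le f(A).$$
So $f=g(\cdot\mid U_{2M})$. A conditional entropy function is an average of entropy functions, and $\overline\Gamma{}^*_k$ is closed and convex. Therefore $f\in\overline\Gamma{}^*_k$.

We have shown that $r_+=3/2$ if and only if $f\in\overline\Gamma{}^*_k$, which is undecidable by [19]. $\square$
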